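# Near-Optimal Migrant Resettlement in Thick Labor Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Migrant resettlement asks for an assignment of migrants to capacitated localities that maximizes expected employment. Previous analyses of its interview and coordination models treat the objective as a generic submodular function, and such arguments cannot give a ratio above $1-1/e$. We study the approximability of the models themselves.

Suppose that every profession offered by a locality has at least $\tau$ jobs there. For the coordination model we give a polynomial-time algorithm with ratio $1-O(\sqrt{\log\tau/\tau})$, for arbitrary probabilities, capacities, and numbers of professions and localities. A ratio of $1-c/\sqrt\tau$ is impossible unless $\mathrm{NP}=\mathrm{RP}$. When $r$ migrants can be placed and there are $d$ job pools, the optimal worst-case additive loss is $\Theta(\sqrt{rd})$. In contrast, the interview model stays hard to approximate within a fixed constant however large $\tau$ is. For both models we obtain the ratio $0.651>1-1/e$ on all instances. Finally, the evolutionary framework MR-EMO becomes asymptotically optimal for the coordination model if migrants are randomly dropped during fitness evaluation.

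## 1. Introduction

A migrant's chance of finding work depends on where she is settled and on who is settled with her. Bansak et al. [1] optimized placements using predicted individual employment probabilities. Gölz and Procaccia [2] added competition for jobs. In their *interview model*, migrants apply one after another in random order. In their *coordination model*, each locality computes a maximum matching between migrants and compatible jobs. They proved that both objectives are submodular, so the greedy algorithm has ratio about $1/3$.

Liu, Gu, Qian, Mu and Tang [3] proposed the evolutionary framework MR-EMO. Building on [4], they proved a ratio approaching $1/2$, and in experiments their algorithms consistently beat the greedy algorithm. Since the objective is a sum over localities, known tools give more: continuous greedy [5] followed by dependent rounding [6, 7] has ratio $1-1/e$. For general sums of submodular functions, this is optimal with polynomially many value queries [8]. Thus generic methods leave open whether more than a third of the attainable employment must be lost.

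We show that the answer depends on how hiring is organized. Call the jobs of one profession at one locality a *pool*. Let $d$ be the number of nonempty pools, and let the *thickness* $\tau$ be the size of the smallest one. Let $r$ be the largest number of migrants that can be placed. In the table, $H_\tau=\sum_{m\le\tau}1/m$, $c>0$ is an absolute constant, and arbitrarily small relative errors are omitted.

| Setting | Achieved in polynomial time | Impossible unless $\mathrm{NP}=\mathrm{RP}$ |
|---|---|---|
| Coordination, ratio | $1-\sqrt{H_\tau/\tau}$ | $1-c/\sqrt\tau$ |
| Coordination, additive loss | $O(\sqrt{rd})$ | $c\sqrt{rd}$ |
| Interview, ratio for any $\tau\ge2$ | $0.689$ | $1-c$ |
| Both models, ratio on all instances | $0.651$ | $1-c$ |

We also show that changing only the fitness function of MR-EMO gives it the ratio $1-1/e$ in both models, or $1-4(H_\tau/\tau)^{1/4}$ in the coordination model.

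The main tool is a resampling inequality. Replace every selected migrant by a Poisson number of independent copies, with mean one. We prove that the expected maximum matching loses at most a fraction $\sqrt{H_\tau/\tau}$, even if no two migrants are alike and each is compatible with many professions. The resampled objective is concave by an argument of Dughmi, Roughgarden and Yan [9], so it can be maximized.

Losses of order $1/\sqrt\tau$ are familiar for objectives that truncate a count at $\tau$ [10, 11]. Our objective is not of this form. With $\tau$ migrants, $\tau$ jobs and compatibility probability $1/\tau$, about $0.632\tau$ migrants have a compatible job, but only about $0.544\tau$ can be matched [12]. Huang and Shu [13] compared Poisson arrivals with identically distributed arrivals, whereas our migrants have arbitrary different distributions.

Without capacities, Feige and Vondrák [14] beat $1-1/e$ for submodular welfare using demand queries. Ekbatani et al. [15] beat it for a ride-notification problem that includes the uncapacitated case with one job per locality. They also use a concave relaxation to obtain a ratio near 1 when all probabilities are small. Our bound for all instances adapts the two-choice sampling of [16, 17], and our fitness function builds on Filmus and Ward [18].

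Section 2 defines the problem and Section 3 presents the algorithms. Sections 4 and 5 prove the guarantees and the hardness results. Section 6 concludes.

## 2. Migrant Resettlement

Let $V$ be the set of migrants and $L$ the set of localities, and put $N=V\times L$ and $n=|N|$. Locality $l$ has an integer capacity $\mathrm{cap}_l\ge1$ and a set of jobs, partitioned by profession into nonempty pools. Jobs are listed individually in the input. Throughout, we write
$$\kappa=H_\tau/\tau .$$

Each pair $i=(v,l)\in N$ has a random set $\Gamma_i$ of compatible jobs. It contains each job of a pool $A$ with probability $p_{i,A}$, which is zero unless $A$ is at $l$. All these events are independent. We regard the pairs in a set $X\subseteq N$ as distinct applicants.

**Interview Model.** For $i=(v,l)$, only the pool of $v$'s profession can have $p_{i,A}>0$. The applicants arrive in uniformly random order, and each takes an open compatible job if there is one. The objective $f(X)$ is the expected number hired.

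**Coordination Model.** The probabilities are arbitrary. The objective $f(X)$ is the expected size of a maximum matching between applicants and compatible jobs. In [3] the probabilities depend only on the migrant and the profession, and our hardness result holds under that restriction.

**Definition 1 (Migrant Resettlement).** A set $X\subseteq N$ is *feasible* if it uses each migrant at most once and each locality $l$ at most $\mathrm{cap}_l$ times. The goal is to maximize $f$ over feasible sets. We denote an optimal set by $O$ and its value by $\mathrm{OPT}$.

In both models, $f$ is a sum over localities of monotone submodular functions [2, Theorems 4.2 and 4.3]. This also applies to instances in which migrants have been duplicated. For a set $D$ of jobs, define
$$\phi_i(D)=\Pr[\Gamma_i\cap D\ne\emptyset]=1-\prod_A(1-p_{i,A})^{|D\cap A|}.$$
Let $M=\max_i f(\{i\})$, which we assume is positive. Then $\phi_i(D)\le M\le\mathrm{OPT}$.

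Consider a collection $R$ of applicants whose compatible sets have been drawn. Let $\nu(R)$ be the size of a maximum matching; $\nu$ is the rank function of a transversal matroid. Let $D(R)$ be the set of jobs left open by at least one maximum matching. We use three facts.

- **(M1)** Adding an applicant raises $\nu(R)$ if and only if she is compatible with a job in $D(R)$.
- **(M2)** Adding applicants can only shrink $D(R)$.
- **(M3)** At most $\nu(R)$ jobs lie outside $D(R)$.

The first and third are immediate. For the second, note that $j\in D(R)$ exactly when an applicant compatible only with $j$ would raise $\nu(R)$, and apply the submodularity of $\nu$.

## 3. MR-Poisson Framework

We work over the polytope
$$Q=\Big\{y\in\mathbb R_{\ge0}^N:\ \sum_l y_{(v,l)}\le1\ \ \forall v,\quad \sum_v y_{(v,l)}\le \mathrm{cap}_l\ \ \forall l\Big\}.$$
The multilinear extension $F(y)$ is the expected employment when each pair $i$ is present independently with probability $y_i$. It is monotone, concave along nonnegative directions, and convex along directions $\mathbf 1_i-\mathbf 1_{i'}$ [5].

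**Definition 2 (Poisson extension).** $P(y)$ is the expected employment when each pair $i$ independently contributes a $\mathrm{Poisson}(y_i)$ number of copies, each with its own independent compatible set.

**Algorithm 1 (MR-Poisson).**

1. Compute $y\in Q$. In the coordination model, approximately maximize $P$. In the interview model, solve the linear program of Section 4.2.
2. View the fractional coordinates of $y$ as edges between $V$ and $L$. Choose a simple cycle, or a maximal path if there is no cycle. Let $z$ alternate between $+1$ and $-1$ on it and vanish elsewhere.
3. Move to a random endpoint of the segment $\{y+tz:t\in\mathbb R\}\cap[0,1]^N$, with probabilities that make the expected step zero.
4. Repeat steps 2 and 3 while $y$ is fractional. Return its support.

Steps 2–4 are the dependent rounding of [6]. We suppress finite-precision errors, which can be made arbitrarily small.

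### 3.1 MR-EMO with Dropout

MR-EMO [3] maximizes two objectives: a fitness value, which is $-1$ for infeasible sets, and $n-|X|$. Its optimizer GSEMO starts with the population $\{\emptyset\}$. Each iteration picks a uniformly random member and flips each bit with probability $1/n$. Unless the offspring is strictly dominated, it joins the population and replaces the members it weakly dominates. The variant GSEMO-SR uses this mutation with a constant probability $p_m>0$ and a swap mutation otherwise. It also repairs infeasible offspring.

We keep these procedures and change the fitness.

**Definition 3 (Dropout fitness).** For a random retention probability $s\in(0,1]$, let
$$g(X)=\mathbb E_s\big[F(s\mathbf 1_X)/s\big].$$
*Heavy dropout* gives $s$ the density $e^s/(e-1)$; this is the potential of [18]. *Light dropout* is defined when $\sigma=\kappa^{1/4}\le1/4$. It takes $s=(1-\sigma^2)z$, with $z$ uniform on $[1-\sigma,1]$.

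To estimate $g(X)$, draw $s$ and a uniform $i\in X$. Form $Z$ by keeping $i$ and keeping each other element of $X$ with probability $s$. Expanding the expectation gives $\mathbb E[|X|f(Z)/|Z|]=g(X)$.

Now simulate the arrivals of $Z$ one at a time, and add up the conditional probabilities that each arrival raises employment. This is an unbiased estimate of $f(Z)$ lying in $[0,|Z|M]$. So for feasible $X$ we obtain an unbiased estimate of $g(X)$ in $[0,rM]$, by simulating only feasible sets.

Given $\delta\in(0,1)$, put $\zeta=\delta M/(2r)$. The fitness $\hat g(X)$ is the average of $O(nr^4/\delta^2)$ such estimates, computed once and stored, with $\hat g(\emptyset)=0$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$,
$$|\hat g(X)-g(X)|\le\zeta/4\quad\text{for all feasible }X. \tag{1}$$

## 4. Theoretical Analysis

We first show that rounding loses nothing. The argument is standard [6, 7].

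**Lemma 1.** *In both models, $P\le F$ on $[0,1]^N$. From any $y\in Q$, steps 2–4 produce a feasible $X$ with $\mathbb E f(X)\ge F(y)$.*

**Proof.** Fix the numbers of copies of all pairs except $i$, and let $h(k)$ be the expected employment with $k$ copies of $i$. Submodularity gives $h(k)\le h(0)+k(h(1)-h(0))$. Thus replacing a Poisson count by a Bernoulli count with the same mean cannot lower the expectation. Doing this for every pair gives $P\le F$.

Each rounding step makes another coordinate integral and preserves the degrees of interior vertices. An endpoint of a maximal path has only one fractional edge, so its integer bound is not exceeded. At each locality, the step changes at most two coordinates, with opposite signs if there are two. Hence each locality's term of $F$ is convex along the step, and Jensen's inequality applies. ∎

### 4.1 Thick Markets under the Coordination Model

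**Theorem 1.** *There is an absolute constant $C$ such that, in the coordination model, MR-Poisson runs in time polynomial in the input size and $1/\delta$ and returns a feasible $X$ with*
$$\mathbb E f(X)\ \ge\ (1-\delta)\,\mathrm{OPT}-\min\big\{\sqrt\kappa\cdot\mathrm{OPT},\ C\sqrt{rd}\big\}.$$

The proof rests on two properties of $P$. It is concave, and it nearly agrees with $f$ at every integral point.

**Lemma 2** (following [9])**.** *In the coordination model, $P$ is concave.*

**Lemma 3 (Resampling inequality).** *In the coordination model, every $S\subseteq N$ satisfies:*

*(a) $\displaystyle\int_0^1\big(F(s\mathbf 1_S)-P(s\mathbf 1_S)\big)\,ds\le\kappa f(S)/2$;*

*(b) $P(\mathbf 1_S)\ge(1-\sqrt\kappa)f(S)$;*

*(c) $P(\mathbf 1_S)\ge f(S)-C\sqrt{|S|d}$.*

Resampling hurts only because an applicant competes with her own copies. The next lemma limits the total amount of this competition along any sequence of arrivals.

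**Lemma 4.** *Let $D_0\supseteq\dots\supseteq D_T$ be sets of jobs, and suppose $k$ jobs lie outside $D_T$. For any pairs $i_1,\dots,i_T$,*
$$\sum_{t=1}^T\big(\phi_{i_t}(D_{t-1})-\phi_{i_t}(D_t)\big)\le\kappa k .$$

**Proof.** Remove jobs one at a time. Removing a job of pool $A$ when $m$ of its jobs remain lowers $\phi_i$ by at most $p_{i,A}(1-p_{i,A})^{m-1}\le1/m$, whatever $i$ is. Suppose $k_A$ jobs of $A$ lie outside $D_T$. Then the total charged to $A$ is at most the sum of the $k_A$ smallest numbers among $1,\frac12,\dots,\frac1{|A|}$. This is at most $k_AH_{|A|}/|A|\le\kappa k_A$. ∎

**Proof of Lemma 2.** Let $R$ be the Poisson collection at $y$, and let $x,x'$ be fresh independent copies of $i,i'$. Differentiating the Poisson probabilities gives
$$\partial_iP=\mathbb E[\nu(R+x)-\nu(R)]=\mathbb E\,\phi_i(D(R)), \tag{2}$$
$$\partial_i\partial_{i'}P=\mathbb E[\nu(R+x+x')-\nu(R+x)-\nu(R+x')+\nu(R)].$$
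The last bracket equals $-1$ if $x$ and $x'$ are parallel nonloops after contracting $R$, and equals $0$ otherwise.

For fixed $R$, this defines a symmetric and transitive relation on compatible sets. It is therefore an equivalence relation on the sets related to themselves. For a class $K$, let $\mu_K$ be the vector $(\Pr[\Gamma_i\in K])_{i\in N}$. The Hessian is $-\mathbb E\sum_K\mu_K\mu_K^{\top}$, which is negative semidefinite. ∎

**Proof of Lemma 3.** We interpolate between $F$ and $P$. For each $i\in S$, let $R$ contain an *original* of $i$ with probability $a$, together with $\mathrm{Poisson}(b)$ further copies, all independently. Put $G(a,b)=\mathbb E\nu(R)$. Let $R^{+i}$ and $R^{-i}$ be $R$ with the original of $i$ forced to be present and absent, respectively. Define
$$\Delta(a,b)=\sum_{i\in S}\mathbb E\big[\phi_i(D(R^{-i}))-\phi_i(D(R^{+i}))\big],$$
which is nonnegative by (M2). By (M1),
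$$\partial_aG=\sum_{i\in S}\mathbb E\phi_i(D(R^{-i})),\qquad \partial_bG=\sum_{i\in S}\mathbb E\phi_i(D(R)).$$
Conditioning on the presence of the original of $i$ gives $\partial_aG-\partial_bG=a\Delta$. Consequently,
$$F(s\mathbf 1_S)-P(s\mathbf 1_S)=G(s,0)-G(0,s)=\int_0^s a\,\Delta(a,s-a)\,da. \tag{3}$$
The same identity for the derivatives shows that $G(1-b,b)\le G(1,0)=f(S)$.

*(a)* Fix $b$. Let the Poisson copies be present from the start, and let the originals arrive at independent uniform times in $[0,1]$. Given that original $i$ arrives at time $a$, the collections just before and just after its arrival are distributed as $R^{-i}$ and $R^{+i}$.

Hence $\int_0^{1-b}\Delta(a,b)\,da$ is the expected sum, over the originals $i$ that arrive by time $1-b$, of the drop in $\phi_i(D)$ caused by the arrival of $i$ itself. By (M2), Lemma 4 and (M3),
$$\int_0^{1-b}\Delta(a,b)\,da\le\kappa\,G(1-b,b)\le\kappa f(S).$$
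Integrating (3) over $s$ now gives
$$\int_0^1\!\int_0^{1-b}a\,\Delta(a,b)\,da\,db\le\kappa f(S)\int_0^1(1-b)\,db=\frac{\kappa f(S)}2 .$$

*(b)* Assume $f(S)>0$ and write $P(\mathbf 1_S)=(1-\theta)f(S)$, where $0\le\theta\le1$. We have $F(s\mathbf 1_S)\ge sf(S)$ and $P(s\mathbf 1_S)\le P(\mathbf 1_S)$. So the integrand in (a), which is nonnegative, is at least $(s-1+\theta)f(S)$. Integrating over $[1-\theta,1]$ yields $\theta^2/2\le\kappa/2$.

*(c)* By continuity, assume that all $p_{i,A}<1$. Then $\phi_i(D)$ is a fixed monotone function of $\sum_A|D\cap A|\ln(1-p_{i,A})$. As functions of $i$, these sums lie in a vector space of dimension at most $d$. The functions $i\mapsto\phi_i(D)$ therefore form a $[0,1]$-valued VC-subgraph class of dimension $O(d)$. For such a class, any fixed $T\subseteq N$, and independent uniform signs $\varepsilon_i$,
$$\mathbb E\max_D\sum_{i\in T}\varepsilon_i\phi_i(D)\le C_0\sqrt{d|T|}, \tag{4}$$
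where $C_0$ is absolute [19, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7, Corollary 2.2.8].

Let $T\subseteq S$ be the set of pairs whose originals are absent. Conditioning on whether $i\in T$ gives
$$a(1-a)\Delta(a,b)=\mathbb E\sum_{i\in S}\big(\mathbb I[i\in T]-(1-a)\big)\phi_i(D(R)).$$
Bound the sum by its maximum over all $D$. Symmetrization, (4) and Jensen's inequality give
$$a(1-a)\Delta(a,b)\le2\,\mathbb E\max_D\sum_{i\in T}\varepsilon_i\phi_i(D)\le2C_0\sqrt{d(1-a)|S|}.$$
Insert this in (3) with $s=1$. Since $\int_0^1(1-a)^{-1/2}da=2$, part (c) holds with $C=4C_0$. ∎

**Proof of Theorem 1.** The set $D(R)$ is computable in polynomial time. By (2), one sample of $R$ gives an unbiased estimate of $\nabla P$ with norm at most $M\sqrt n$. The diameter of $Q$ is at most $\sqrt n$.

For a concave function, $t$ steps of projected stochastic gradient ascent, with averaging, have expected error at most the product of these two bounds divided by $\sqrt t$ [20]. By Lemma 2, $\lceil n^2/\delta^2\rceil$ steps therefore give $y\in Q$ with
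$$\mathbb EP(y)\ge P(\mathbf 1_O)-\delta\,\mathrm{OPT}. \tag{5}$$
Now apply Lemma 1, and Lemma 3(b) and (c) with $S=O$. ∎

**Remark 1.** The ratio does not depend on the numbers of migrants, localities or professions. It exceeds $0.91$ at $\tau=1000$. If $r$ and the number of jobs are both $O(\mathrm{OPT})$, the additive bound gives the ratio $1-O(1/\sqrt\tau)$.

### 4.2 Beating $1-1/e$ on All Instances

**Theorem 2.** *In both models, a randomized polynomial-time algorithm returns a feasible $X$ with $\mathbb Ef(X)\ge0.651\cdot\mathrm{OPT}$. If $\tau\ge2$, MR-Poisson achieves $0.689\cdot\mathrm{OPT}$.*

Resampling can lose a fraction close to $1/e$ only when many migrants are tied to particular jobs. In that case an ordinary weighted matching does well.

Weight each migrant–job edge by its compatibility probability. Let $W$ be the largest weight of a matching that uses at most $\mathrm{cap}_l$ jobs at each locality $l$. A minimum-cost flow finds such a matching, which we take to have no edges of weight zero. The induced assignment $X_W$ satisfies $f(X_W)\ge W$. In the coordination model this is linearity of expectation. In the interview model, every assigned migrant finds at least one job of her pool still open, so she is hired with probability at least her weight.

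Put $\gamma=(1-e^{-1/2})^2/e=0.05695\ldots$ and $\rho=1-1/e+\gamma=0.68907\ldots$. A *type* $t=(i,\Gamma)$ has rate $\lambda_t=y_i\Pr[\Gamma_i=\Gamma]$. Take variables $x_{tj}\ge0$ that vanish unless $j\in\Gamma$, and write
$$x_j=\sum_tx_{tj},\qquad c_j=\sum_t(2x_{tj}-\lambda_t)^+ .$$
Define
$$\Lambda(y)=\max\Big\{\sum_j\big(\rho x_j-\gamma(2c_j-1)^+\big):\ \sum_jx_{tj}\le\lambda_t\ \ \forall t,\quad x_j\le1\ \ \forall j\Big\}.$$
The objective is jointly concave in $(x,y)$ and invariant under permutations within pools. In the interview model we may therefore assume that $x_{tj}$, for $j\in\Gamma$, depends only on $i$ and $|\Gamma|$. Maximizing $\Lambda$ over $Q$ is then a linear program of polynomial size. This is the program used in step 1 of Algorithm 1.

**Lemma 5.** *In both models, $P(y)\ge\Lambda(y)$.*

**Lemma 6.** *In both models, $\Lambda(\mathbf 1_O)\ge\rho\,\mathrm{OPT}-\gamma W$. If $\tau\ge2$, then $\Lambda(\mathbf 1_O)\ge\rho\,\mathrm{OPT}$.*

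**Proof of Lemma 5.** Fix a feasible $x$. Let the types arrive as independent Poisson processes on $[0,1]$ with rates $\lambda_t$.

As in [16, 17], each applicant gets two choices. For type $t$, divide a circle of length $\lambda_t$ into arcs of lengths $x_{tj}$ and a leftover arc labeled "none". A uniform point gives the first choice, and its antipode gives the second. Job $j$ is then a first choice at rate $x_j$, a second choice at rate $x_j$, and both at rate $c_j\le x_j$.

The *stream* of $j$ consists of the applicants with first choice $j$, together with phantom arrivals at rate $1-x_j$. The streams are independent and have rate 1. A real applicant who is first in the stream of a job applies to that job. Every other real applicant applies to her second choice, if she has one. Each job hires the first person who applies.

Define
$$\psi(z)=\int_0^1e^{-u}\big(1-e^{-z(1-u)}\big)\,du .$$
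This is the probability that a stream contains, after its first arrival, an arrival from a given substream of rate $z$. We can write $1-\psi(z)=\mathbb Ee^{-zU}$, where $U\in[0,1]$ is the time remaining after the first arrival, or zero if there is none. So $\psi$ is increasing and concave, and $\psi(z)\le1-e^{-z}$. Since decreasing functions of $U$ are positively correlated,
$$(1-\psi(z))(1-\psi(z'))\le1-\psi(z+z').$$

Applicants with second choice $j$ and a different first choice, possibly "none", have total rate $x_j-c_j$. By the last two inequalities, one of them applies to $j$ with probability at least $\psi(x_j-c_j)$. This event is independent of the stream of $j$.

The stream of $j$ starts with a real applicant, starts with a phantom, or is empty. These three cases give
$$\Pr[j\text{ is filled}]\ge(1-1/e)x_j+(1-x_j)\psi(c_j)+\psi(x_j-c_j)/e .$$
Direct integration gives $\psi(1/2)=e\gamma$, so $\psi(z)\ge e\gamma\min\{2z,1\}$. The last two terms are thus at least
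$$\gamma\big[(1-x_j)\min\{2c_j,1\}+\min\{2(x_j-c_j),1\}\big].$$
If $c_j\ge1/2$, the bracket equals $x_j-(2c_j-1)$. Otherwise it is at least $\min\{2x_j(1-c_j),1\}\ge x_j$. For an optimal $x$, the rule therefore hires at least $\Lambda(y)$ applicants in expectation.

A maximum matching hires at least as many, which settles the coordination model. For the interview model, note that the rule is online. Condition on the pairs that arrive and on their arrival times; the order is uniformly random. With $m$ jobs open in pool $A$, the rule hires an arriving copy of $i$ with probability at most $1-(1-p_{i,A})^m$. The interview process hires her with exactly this probability. Couple the two so that, whenever they have equally many open jobs in $A$, the interview process hires if the rule does. Then the interview process never falls behind. ∎

**Proof of Lemma 6.** Draw the compatibility graph of $O$ and choose a uniformly random maximum matching. For $t=(i,\Gamma)$, set
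$$x_{tj}=\Pr[\Gamma_i=\Gamma\text{ and }i\text{ is matched to }j].$$
This is feasible for $y=\mathbf 1_O$, and $\sum_jx_j\ge\mathrm{OPT}$ in either model.

For $i\in O$, let $E_{ij}$ be the event that the type $t$ of $i$ has $x_{tj}>\lambda_t/2$, and put $q_{ij}=\Pr[E_{ij}]$. These events are independent for fixed $j$ and disjoint for fixed $i$. Since $j$ is matched at most once,
$$c_j=\sum_i\big(2\Pr[E_{ij},\ i\text{ is matched to }j]-q_{ij}\big)\le2\Big(1-\prod_i(1-q_{ij})\Big)-\sum_iq_{ij}.$$
The right side is multilinear. If all $q_{ij}\le1/2$, it is at most its largest value at a corner of $[0,1/2]^O$. That value is at most $\max_{k\in\mathbb Z_{\ge0}}(2-2^{1-k}-k/2)=1/2$, so $j$ incurs no penalty.

If some $q_{ij}>1/2$, the right side is nonincreasing in the other variables. Hence $c_j\le q_{ij}$, and $(2c_j-1)^+\le q_{ij}\le\Pr[j\in\Gamma_i]$. Choose one such $i$ for each such $j$. By disjointness, no $i$ is chosen twice. Since $O$ is feasible, the chosen edges form a matching that respects the capacities. Therefore $\sum_j(2c_j-1)^+\le W$.

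By symmetry, $q_{ij}$ is the same for all jobs $j$ of one pool. If $\tau\ge2$, disjointness then forces every $q_{ij}\le1/2$. ∎

**Proof of Theorem 2.** Combine Lemmas 1 and 5, using also (5) in the coordination model. They show that MR-Poisson has expected value at least $\Lambda(\mathbf 1_O)-\delta\,\mathrm{OPT}$. Take $\delta=10^{-5}$. Lemma 6 gives the claim for $\tau\ge2$.

In general, return $X_W$ with probability $\gamma/(1+\gamma)$, and otherwise run MR-Poisson. The terms containing $W$ cancel, leaving a ratio of at least $(\rho-\delta)/(1+\gamma)>0.651$. ∎

### 4.3 Guarantees for MR-EMO

**Theorem 3.** *Assume (1). With either GSEMO or GSEMO-SR, MR-EMO with fitness $\hat g$ finds, in $n^{O(1/\delta)}$ expected iterations, a feasible $X$ such that:*

*(a) $f(X)\ge(1-1/e-\delta)\,\mathrm{OPT}$, with heavy dropout in either model;*

*(b) $f(X)\ge(1-4\kappa^{1/4}-\delta)\,\mathrm{OPT}$, with light dropout in the coordination model.*

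To output a solution of this quality, up to arbitrarily small error, estimate $f$ for every set that has entered the population and return the best.

The proof shows that every approximate local optimum of $g$ is good. For a feasible $X$, define
$$w_i=g(X\cup\{i\})-g(X\setminus\{i\})=\mathbb E_s\,\partial_iF(s\mathbf 1_X)\ge0,\qquad w(S)=\sum_{i\in S}w_i.$$

**Lemma 7.** *If no feasible change of at most $2k+1$ bits raises $g(X)$ by more than $\zeta$, then $w(O)-w(X)\le w(X)/k+r\zeta$.*

**Lemma 8.** *In both settings of Theorem 3, $w(X)\le2f(X)$. Moreover, $w(O)-w(X)$ is at least $\mathrm{OPT}-\frac e{e-1}f(X)$ in setting (a), and at least $(1-4\sigma)\mathrm{OPT}-f(X)$ in setting (b).*

**Proof of Lemma 7.** Direct the edges of $O\setminus X$ from migrants to localities, and those of $X\setminus O$ the other way. Decompose this digraph into simple cycles and simple paths, with each path running from a vertex of excess outdegree to a vertex of excess indegree.

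A *move* adds a run of at most $k$ consecutive $O$-edges of one path or cycle, and deletes the adjacent $X$-edges of that path or cycle. A vertex that gains an edge also loses one, unless it is an end of a path. Such an end has larger degree in $O$ than in $X$, so it has spare capacity. Thus every move is feasible.

At each locality, a move adds at most one pair and deletes at most one. Since $g$ is a sum over localities of submodular functions, its gain is at least the added weight minus the deleted weight. This difference is therefore at most $\zeta$.

On a path, take all windows of $k$ consecutive positions, including those truncated by its ends. On a cycle with more than $k$ $O$-edges, take all cyclic windows of length $k$. Take each shorter cycle in full, $k$ times. Each $O$-edge then occurs in exactly $k$ moves and each $X$-edge in at most $k+1$. There are at most $kr$ moves. Summing gives $k\,w(O\setminus X)\le(k+1)\,w(X\setminus O)+kr\zeta$. ∎

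**Proof of Lemma 8.** Let $u(s)=F(s\mathbf 1_X)$ and $U(s)=\sum_{i\in O}\partial_iF(s\mathbf 1_X)$. The function $u$ is nondecreasing and concave, with $u(0)=0$ and $u(1)=f(X)$. We have $w(X)=\mathbb Eu'(s)$ and $w(O)=\mathbb EU(s)$.

*(a)* This is the argument of [18]. Submodularity gives $U(s)\ge\mathrm{OPT}-u(s)$. Integration by parts gives $w(X)=\frac e{e-1}f(X)-\mathbb Eu(s)$. Both claims follow.

*(b)* Put $\eta=\sigma^2$, so that $s=(1-\eta)z$, and let $\epsilon(z)=u(z)-P(z\mathbf 1_X)\ge0$. By the concavity of $F$ along $\mathbf 1_O$, Lemma 1 and Lemma 2,
$$u(s)+\eta U(s)\ge F(s\mathbf 1_X+\eta\mathbf 1_O)\ge(1-\eta)P(z\mathbf 1_X)+\eta P(\mathbf 1_O).$$
Since $u(z)-u(s)\ge\eta z\,u'(z)$, it follows that
$$U(s)\ge P(\mathbf 1_O)-f(X)+(1-\sigma)u'(z)-\epsilon(z)/\eta .$$
Let $\beta=\mathbb Eu'(z)=(u(1)-u(1-\sigma))/\sigma\le f(X)$. Lemma 3 gives $\mathbb E\epsilon(z)\le\sigma^3f(X)/2$ and $P(\mathbf 1_O)\ge(1-\sigma^2)\mathrm{OPT}$. Hence
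$$w(O)\ge(1-\sigma^2)\mathrm{OPT}+\beta-(1+3\sigma/2)f(X).$$
On the other hand,
$$(1-\eta)w(X)=\frac{u(1-\eta)-u((1-\eta)(1-\sigma))}{\sigma}\le\frac{u(1)-(1-\eta)u(1-\sigma)}\sigma\le\beta+\sigma f(X).$$
As $\sigma\le1/4$, this gives $w(X)\le2f(X)$, and then $w(X)\le\beta+(\sigma+2\sigma^2)f(X)$. Subtract, and use $f(X)\le\mathrm{OPT}$ and $5\sigma/2+3\sigma^2\le4\sigma$. ∎

**Proof of Theorem 3.** The runtime argument follows [3]. Put $k=\lceil4/\delta\rceil$. The population contains only feasible sets, at most one of each size, and its largest fitness never decreases. Let $X$ attain this fitness.

If $X$ satisfies the hypothesis of Lemma 7, then $w(O)-w(X)\le2\,\mathrm{OPT}/k+\delta M/2\le\delta\,\mathrm{OPT}$. Lemma 8 then gives the claimed ratio.

Otherwise, by (1), some change of at most $2k+1$ bits raises $\hat g$ by at least $\zeta/2$. One iteration selects $X$ and makes this change with probability at least $p_m/(e(r+1)n^{2k+1})$, where $p_m=1$ for GSEMO. Since $\hat g\le rM$, there are at most $4r^2/\delta$ such improvements. ∎

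**Remark 2.** Without dropout, local optima can have ratio near $1/2$ at any thickness. Fix $k$ and $\theta\in(0,1)$, and take two localities with unlimited capacity. Let $\tau$ migrants be surely compatible with all $\tau$ jobs of the first. At the second, each has her own pool, where she is hired with probability $1-\theta$. Add many migrants who are employable only at the first locality, each with a positive probability below $\theta/k$. Placing just the original $\tau$ migrants at the first locality has value $\tau$, and no change adding at most $k$ pairs improves it. Yet the optimum approaches $(2-\theta)\tau$.

## 5. Hardness of Approximation

The next two theorems hold for an absolute constant $c>0$ and every fixed $\tau\ge1$. They concern randomized polynomial-time algorithms on instances of thickness at least $\tau$, and they assume $\mathrm{NP}\ne\mathrm{RP}$.

**Theorem 4.** *In the coordination model, no algorithm guarantees expected value $(1-c/\sqrt\tau)\,\mathrm{OPT}$, and none guarantees $\mathrm{OPT}-c\sqrt{rd}$.*

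**Theorem 5.** *In the interview model, no algorithm guarantees expected value $(1-c)\,\mathrm{OPT}$, even with a single profession.*

We reduce from bounded-occurrence three-dimensional matching.

**Lemma 9** (Petrank [21])**.** *There are constants $\alpha>0$ and $B$ for which the following is NP-hard. Given $m\le Bq$ triples covering a set of $3q$ elements, distinguish the case that $q$ of the triples are disjoint from the case that at most $(1-\alpha)q$ are.*

Both reductions create a locality of capacity $|V|$ for each triple, and a *group* of migrants for each element. The groups have equal size. A group member is employable only at triples containing her element. There are also *floaters*, who are employable everywhere. By monotonicity, any solution can be modified without loss so that everyone is placed where she is employable. We consider only such solutions.

Let $x_l\in[0,1]$ be the number of group members at $l$, divided by three times the group size. Then $\sum_lx_l=q$. Put
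$$\xi=\sum_{l:\,x_l\le5/6}x_l .$$
A locality with $x_l>5/6$ holds more than half of each of its three groups. These localities correspond to disjoint triples, and there are at least $q-\xi$ of them.

It suffices to show that, when an exact cover exists, every solution with $\xi\ge\alpha q$ falls short of $\mathrm{OPT}$ by a given gap. By Markov's inequality, an algorithm with expected loss at most half the gap would then find more than $(1-\alpha)q$ disjoint triples with probability at least $1/2$. This would imply $\mathrm{NP}=\mathrm{RP}$.

**Proof of Theorem 4.** Let $s=\max\{\tau,s_0\}$ for a large absolute constant $s_0$. Each locality has two professions of its own: a *core* pool of $3s$ jobs and a *side* pool of $s^2$ jobs.

Each group has $2s$ members. At a triple containing her element, a member is compatible with each core job with probability 1, and with each side job with probability $p$. Here $p\le s^{-2}$ is rational and satisfies $|(1-p)^{s^2}-1/2|\le1/s$. There are $3s(m-q)$ floaters, compatible with all core jobs and no side jobs.

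Suppose $l$ receives $k_l=6sx_l$ group members and $b_l$ floaters. The expected number of pairs of migrants sharing a compatible side job is at most $(6s)^2s^2p^2\le36$. So all but $O(1)$ of the migrants with a compatible side job can take one, in expectation. Migrants with no compatible side job compete for the core jobs. Expected unemployment at $l$ is therefore
$$\mathbb E(Z_l+b_l-3s)^++O(1),\qquad Z_l\sim\mathrm{Bin}(k_l,1/2).$$
Since $\sum_l\mathbb E(Z_l+b_l-3s)=0$, total expected unemployment equals
$$\frac12\sum_l\mathbb E|Z_l+b_l-3s|+O(m).$$
A median of $Z_l$ is $k_l/2$, and $\mathbb E|Z_l-k_l/2|=c_0\sqrt{k_l}+O(1)$ for an absolute $c_0>0$. The total is thus at least
$$\frac{c_0\sqrt{6s}}2\sum_l\sqrt{x_l}-O(m)\ \ge\ \frac{c_0\sqrt{6s}}2\Big(q+\big(\sqrt{6/5}-1\big)\xi\Big)-O(m).$$

Given an exact cover, send the groups to its triples and $3s$ floaters to each other locality. Expected unemployment is then $\frac12c_0\sqrt{6s}\,q+O(m)$. As $m\le Bq$ and $s_0$ is large, every solution with $\xi\ge\alpha q$ loses $\Omega(q\sqrt s)$.

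Finally, $\mathrm{OPT}\le r\le6sm$, $d=2m$ and $s\le s_0\tau$. So the gap is both $\Omega(\mathrm{OPT}/\sqrt\tau)$ and $\Omega(\sqrt{rd})$. ∎

**Proof of Theorem 5.** Each locality has $3\tau$ jobs. Each group has $\tau$ members, with probability 1 at the triples containing their element. For a large even constant $K$, there are $3\tau K(m-q)/2$ floaters, with probability $p=1/(3\tau K)$ everywhere. If $l$ receives $b_l$ floaters, put $y_l=pb_l$, so that $\sum_ly_l=(m-q)/2$.

With $t$ jobs open, a floater leaves at least $(1-p)t$ open in expectation, and a group member leaves at least $t-1$. The number of floaters arriving after a given group member is uniform on $\{0,\dots,b_l\}$. Unrolling these linear inequalities bounds the expected fraction of jobs filled at $l$ by
$$1-(1-p)^{b_l}+\frac{x_l}{b_l+1}\sum_{k=0}^{b_l}(1-p)^k\ \le\ (1-x_l)h_0(y_l)+x_lh_1(y_l)+O(p), \tag{6}$$
uniformly in $b_l$. Here
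$$h_0(y)=1-e^{-y},\qquad h_1(y)=(1-e^{-y})(1+1/y),\qquad h_1(0)=1.$$

Let $\lambda=e^{-1/2}$, and define
$$\epsilon_0(y)=h_0(\tfrac12)+\lambda(y-\tfrac12)-h_0(y),\qquad\epsilon_1(y)=1+\lambda y-h_1(y).$$
By strict concavity, $\epsilon_0\ge0$, with equality only at $y=1/2$. The inequality $1-e^{-y}\le y/(1+y/2)$ gives $h_1(y)\le1+y/2$. So $\epsilon_1(y)\ge(\lambda-\frac12)y$, where $\lambda>\frac12$. Hence $\epsilon_0+\epsilon_1\ge c_1$ on $[0,\infty)$ for an absolute $c_1>0$.

Sum the right side of (6) over $l$, using the known values of $\sum_l x_l$ and $\sum_l y_l$. This gives
$$\frac{f(X)}{3\tau}\le q+(m-q)h_0(\tfrac12)-\sum_l\big[(1-x_l)\epsilon_0(y_l)+x_l\epsilon_1(y_l)\big]+O(m/K).$$
The subtracted sum is at least $c_1\sum_l\min\{x_l,1-x_l\}\ge c_1\xi/5$.

Given an exact cover, fill its localities with the groups, and send $3\tau K/2$ floaters to each other locality. A floater facing $t$ open jobs is hired with probability at least $(1-1/K)pt$. Therefore
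$$\frac{\mathrm{OPT}}{3\tau}\ge q+(m-q)h_0(\tfrac12)-O(m/K).$$
For large $K$, every solution with $\xi\ge\alpha q$ loses $\Omega(\tau q)$. This is $\Omega(\mathrm{OPT})$, because $\mathrm{OPT}\le3\tau Bq$. ∎

## 6. Conclusion

Both resettlement models can be approximated beyond the limit $1-1/e$ of generic submodular optimization, and they separate in thick markets. With coordinated hiring, the fraction of employment that an efficient algorithm must lose is $\tau^{-1/2+o(1)}$, and the worst-case additive loss is $\Theta(\sqrt{rd})$. With sequential interviews, a constant fraction must be lost at every thickness.

Three gaps remain. The bounds on the relative loss in the coordination model differ by a factor of order $\sqrt{\log\tau}$. The best constant ratios for thin markets and for the interview model are unknown. Our guarantee for MR-EMO converges more slowly than that for MR-Poisson. We have not run experiments, and it would be useful to test the dropout fitness at practical sizes.
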